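# Tight Bounds for Low Dimensional Embeddings Preserving Volumes of up to $d/2$ Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the normalized volumes spanned by $n$ Euclidean points must change when the points are mapped into $\mathbb R^d$, $d\ge3$. We prove that some linear mapping preserves the normalized volumes of all subsets of size up to $\lceil d/2\rceil$ within a factor
$$O\Big(n^{2/d}\big(1+\tfrac{\ln n}{d}\big)^{1/2-1/d}\Big).$$
On some point sets, every mapping, linear or not, that controls both distances and triangle areas loses a factor of this order. For $d\ge5$ the bound is therefore optimal up to an absolute constant. For fixed $d$ we also determine the optimal exponent of $n$ for every larger subset size up to $d+1$.

## 1. Introduction

By the lemma of Johnson and Lindenstrauss [JL84], $O(\log n)$ dimensions suffice to hold $n$ Euclidean points with their distances nearly intact. For a prescribed dimension $3\le d\le O(\log n)$, Matoušek [Mat90] showed that a random projection has distortion $O(n^{2/d}\sqrt{\log n/d})$. Zouzias [Zou10] extended this to the volumes of subsets of size up to $\lfloor d/2\rfloor$, with distortion $O(n^{2/d}\sqrt{\log n\log\log n})$. Here we find the exact order of the volume distortion.

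Let $\mathcal P$ be a finite Euclidean set. Call $f:\mathcal P\to\mathbb R^d$ a *$(k,D)$-embedding* if
$$\operatorname{Vol}(S)\le\operatorname{Vol}(f(S))\le D^{|S|-1}\operatorname{Vol}(S)\qquad\text{for all }S\subset\mathcal P,\ 2\le|S|\le k,$$
where $\operatorname{Vol}$ is the $(|S|-1)$-dimensional volume of the convex hull. Throughout the paper,
$$\Lambda=1+\frac{\ln n}{d},\qquad \Delta=n^{2/d}\Lambda^{1/2-1/d}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$ and $d\ge3$.*

*(a) Every $n$-point subset of $\mathbb R^N$ has a linear $(\lceil d/2\rceil,C\Delta)$-embedding into $\mathbb R^d$.*

*(b) Some $n$-point Euclidean set has no $(3,c\Delta)$-embedding into $\mathbb R^d$, linear or not.*

Thus for every $3\le k\le\lceil d/2\rceil$, the worst-case volume distortion is $\Theta(\Delta)$, both for linear and for arbitrary mappings. For $d\le\ln n$, part (a) improves the bound of [Zou10] by a factor of order $(\ln n)^{1/d}\sqrt{d\ln\ln n}$. It is also smaller, by a factor of order $(\ln n)^{1/d}$, than Matoušek's bound for distances alone.

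The lower bound previously available was Matoušek's $\Omega(n^{1/\lceil d/2\rceil})$ for distances, with $d$ fixed. Part (b) raises the exponent in odd dimensions, and shows that a logarithmic factor is necessary in every fixed dimension $d\ge3$. It uses triangles in an essential way, and makes no claim about nonlinear mappings that only preserve distances.

For larger subsets we obtain the optimal exponent, with a gap of at most $\sqrt{\ln n}$ between the bounds.

**Theorem 2.** *Let $d\ge3$, $\lceil d/2\rceil<k\le d+1$, and $\gamma=\frac{k}{(k-1)(d-k+2)}$. There are $c_d,C_d>0$, depending only on $d$, such that the following hold for all $n\ge2$. Every $n$-point Euclidean set has a linear $(k,C_d\,n^{\gamma}\sqrt{\ln n})$-embedding into $\mathbb R^d$. Some $n$-point Euclidean set has no $(k,c_d\,n^{\gamma}(\ln n)^{\max\{0,1/2-\gamma\}})$-embedding into $\mathbb R^d$, linear or not.*

We have $\gamma>2/d$ as soon as $k>d/2+1$. So no method can keep the exponent $2/d$ for subsets of more than $d/2+1$ points.

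**Remark.** For distortion close to one, volumes were treated by Magen and Zouzias [MZ08], and the sharp dimension bound for distances was completed by Jain [Jai26]. Dmitriyuk and Gordon [DG13] study families of subspaces under large distortion. They determine the dimension up to a constant factor, which does not determine the exponent of the distortion.

The upper bound corrects a Gaussian matrix by minimizing a superharmonic potential. We introduce the correction for distances in Section 3, where we also prove a matching lower bound for linear mappings. In Section 4 we show that the corrected matrix is still random enough to preserve volumes. We then show that triangle areas can force an arbitrary embedding to be linear. Section 5 proves Theorem 2.

## 2. Preliminaries and Technical Lemmas

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A *Gaussian* matrix has independent $\mathcal N(0,1)$ entries. For a $d\times s$ matrix $X$ put $J(X)=\det(X^\top X)^{1/2}$. By the AM–GM inequality,
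$$J(X)^{1/s}\le\|X\|_F/\sqrt s.\tag{1}$$

An *$s$-simplex* is an affinely independent set $S\subset\mathcal P$ of size $s+1\ge2$. Let $V_S$ be an $N\times s$ matrix whose columns form an orthonormal basis of the span of $S-S$. Every $d\times N$ matrix $G$ satisfies $\operatorname{Vol}(GS)=J(GV_S)\operatorname{Vol}(S)$, and maps affinely dependent sets to sets of volume zero. Hence $G/a$ is a $(k,b/a)$-embedding whenever
$$a\le J(GV_S)^{1/s}\le b\qquad\text{for all $s$-simplices $S$ with }s<k.\tag{2}$$
In union bounds we use that there are at most $n^{s+1}/(s+1)!$ simplices of dimension $s$, and that $\sum_{s\ge1}1/(s+1)!<1$.

The first two lemmas follow the Gaussian analysis of [MZ08, Zou10], with tighter bookkeeping.

**Lemma 1.** *Let $H$ be a $d\times s$ Gaussian matrix, $1\le s\le d$, and put $m=d-s+1$. For all $t,\eta>0$,*
$$\mathbb P(\|H\|_F^2\ge t)\le2^{ds/2}e^{-t/4},\qquad\mathbb P\big(J(H)^{1/s}\le\eta\sqrt m\big)\le(2\eta)^{sm}.$$

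*Proof.* The first bound is Markov's inequality for $e^{\|H\|_F^2/4}$. For the second, $J(H)^2$ is distributed as a product of independent variables $\chi^2_d,\dots,\chi^2_{d-s+1}$. By a theorem of Gordon [Gor89, Theorem 4], $s$ times the geometric mean of these variables stochastically dominates $\chi^2_{sm}$. Now apply the Chernoff bound $\mathbb P(\chi^2_l\le\eta^2l)\le(e\eta^2)^{l/2}$ with $l=sm$. ∎

Put $\gamma_s=\frac{s+1}{s(d-s+1)}$. This is a positive combination of $1/s$ and $1/(d-s+1)$, so it is convex on $[1,d]$. Moreover,
$$\frac2d-\gamma_s=\frac{(s-1)(d-2s)}{ds(d-s+1)}.\tag{3}$$

**Lemma 2.** *Let $|\mathcal P|=n$ and $d\ge3$, and let $G_0$ be a $d\times N$ Gaussian matrix. With probability at least $0.9$,*
$$\|G_0V_S\|_F\le3\sqrt{sd\Lambda}\qquad\text{for all $s$-simplices $S$ with }s\le d.\tag{4}$$
*Moreover, for $2\le k\le d+1$ there is a linear $(k,D)$-embedding of $\mathcal P$ into $\mathbb R^d$ with*
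$$D=60\sqrt{\frac{d\Lambda}{d-k+2}}\;n^{\max\{2/d,\,\gamma_{k-1}\}}.$$

*Proof.* By Lemma 1, a given $s$-simplex violates (4) with probability at most $e^{-ds}n^{-2s}\le n^{-(s+1)}/10$. It violates
$$J(G_0V_S)^{1/s}\ge\tfrac1{20}\sqrt{d-s+1}\;n^{-\gamma_s}$$
with probability at most $n^{-(s+1)}/10$ as well. Take union bounds, and use (1), (2) and the convexity of $\gamma_s$. ∎

The lower bound needs an estimate for matrices of independent uniform signs.

**Lemma 3.** *There is an absolute constant $\kappa\ge256$, a perfect square, with the following property. Let $O$ be an $l\times N$ matrix with orthonormal rows, and let $W$ be a random $N\times p$ sign matrix with $p\ge\kappa l$. With probability at least $1-e^{-p/\kappa}$, all $l$ singular values of $OW$ lie in $[\frac34\sqrt p,\frac54\sqrt p]$.*

*Proof.* The columns of $OW$ are independent, isotropic, and subgaussian with an absolute constant. By [Ver12, Theorem 5.39], the singular values then lie within $C'\sqrt l+t$ of $\sqrt p$ with probability at least $1-2e^{-c't^2}$, for absolute constants $c',C'>0$. Take $t=\sqrt p/8$ and $\kappa$ large. ∎

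Our hard point sets will be generated by additions. Call a finite set $Q\subset\mathbb Z^N$ *constructible* if it can be listed, starting with $0,e_1,\dots,e_N$, so that every later point is the sum or difference of two earlier points, possibly equal. Call a finite set $\mathcal Z\subset\mathbb Z^r$ *solid* if it is closed under moving a nonzero coordinate one step towards zero.

**Lemma 4.** *Let $Q\subset\mathbb Z^N$ be constructible.*

*(i) Any $x\in\mathbb Z^N$ with $\|x\|_\infty\le R$, where $R\ge2$, lies in a constructible superset of $Q$ with $O(N\log R)$ additional points.*

*(ii) If $x$ and the columns of a matrix $W$ lie in $Q$, and $\mathcal Z$ is solid, then $Q\cup(x+W\mathcal Z)$ is constructible.*

*(iii) The set $\mathcal B_N=\{z\in\mathbb Z^N:\|z\|\le\frac32\sqrt N\}$ is constructible and has at most $9^N$ points. Every linear $(2,D)$-embedding $G$ of $\mathcal B_N$ has $\|G\|\le3D$.*

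*Proof.* For (i), double the basis vectors repeatedly and use binary expansions. For (ii), add the points $x+Wz$ in order of increasing $\|z\|_1$.

The set $\mathcal B_N$ is solid, so it is constructible by (ii). The unit cubes centered at its points lie in a ball of radius $2\sqrt N$, whose volume is at most $(8\pi e)^{N/2}\le9^N$. Every vector of length $\sqrt N$ is within $\sqrt N/2$ of $\mathcal B_N$. Hence $\|G\|\le\frac32D+\frac12\|G\|$. ∎

## 3. Distance Distortion

We first settle the case of distances and linear mappings.

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ such that the following hold for $n\ge2$ and $d\ge3$.*

*(a) Every $n$-point set $\mathcal P\subset\mathbb R^N$ has a linear $(2,10\Delta)$-embedding into $\mathbb R^d$.*

*(b) If $d\le c_0\ln n$, then for some $N\ge2$ there is a constructible $Q\subset\mathbb Z^N$ with $|Q|\le n/6$ that has no linear $(2,c_1\Delta)$-embedding into $\mathbb R^d$.*

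Part (a) is an extremal argument, in the spirit of the plank theorems of Bang and Ball [Ban51, Bal01].

*Proof of Theorem 3(a).* Set
$$a=\tfrac12\sqrt d\,(\Lambda/n^2)^{1/d},\qquad b=5\sqrt{d\Lambda},\qquad\text{so that}\quad b/a=10\Delta.$$
Define $\phi:\mathbb R^d\to(0,\infty)$, a multiple of the Newtonian potential of a ball, by
$$\phi(y)=\begin{cases}\frac d{d-2}a^2-\|y\|^2,&\|y\|\le a,\\[2pt]\frac2{d-2}a^d\|y\|^{2-d},&\|y\|\ge a.\end{cases}$$
This function is bounded, Lipschitz and $C^1$. Its Laplacian is $-2d$ inside the ball and $0$ outside, so it is superharmonic. Consequently
$$\mathbb E\,\phi(y+\xi)\le\phi(y)\qquad\text{for every rotation invariant random vector }\xi.\tag{5}$$
By AM–GM, $\phi(y)\le\frac2{d-2}a^d\|y\|^{2-d}$ also holds inside the ball. For a Gaussian vector $g$, polar coordinates and the bound $\Gamma(x+1)\ge(x/e)^x$ now give
$$\mathbb E\,\phi(g)\le\frac{2d}{d-2}\cdot\frac{a^d}{2^{d/2}\Gamma(d/2+1)}\le6\Big(\frac{ea^2}d\Big)^{d/2}\le\frac{4\Lambda}{n^2}.\tag{6}$$

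For a $d\times N$ matrix $G$ let
$$U(G)=\sum_{\{x,y\}\subset\mathcal P,\ x\ne y}\phi\Big(G\frac{x-y}{\|x-y\|}\Big).$$
Given $G_0$, call $G$ a *minimizer for $G_0$* if it is a global minimum point of
$$U(G)+\tfrac12\|G-G_0\|_F^2.\tag{7}$$
Minimizers exist because $U$ is continuous and positive. They satisfy $\|G-G_0\|_F^2\le2U(G_0)$.

We claim that every minimizer satisfies
$$\|G(x-y)\|\ge a\|x-y\|\qquad\text{for all }x,y\in\mathcal P.\tag{8}$$
Suppose instead that $\|Gv\|<a$ for some $v=(x-y)/\|x-y\|$. Replace $G$ by $G+\tau\theta v^\top$, where $0<\tau<a-\|Gv\|$ and $\theta$ is uniform on the unit sphere of $\mathbb R^d$. In expectation, the term $\phi(Gv)$ falls by exactly $\tau^2$. No other term of $U$ rises, by (5), and the quadratic term of (7) rises by $\tau^2/2$. This contradicts minimality.

Now let $G_0$ be Gaussian. By (6), $\mathbb E\,U(G_0)\le2\Lambda$. So with probability at least $0.9-1/3>1/2$, both (4) and $U(G_0)\le6\Lambda$ hold. In that case every minimizer has $\|G-G_0\|_F^2\le12\Lambda\le4d\Lambda$, and therefore
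$$\|GV_S\|_F\le b\sqrt s\qquad\text{for all $s$-simplices $S$ with }s\le d.\tag{9}$$
By (8) and the case $s=1$ of (9), $G/a$ is the required embedding. ∎

For part (b) we need a family of blocks, at least half of which are well conditioned under any given projection. As in Larsen and Nelson [LN16], we choose the configuration at random and take a union bound over a net of linear maps.

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Let $d\ge3$, $N\ge C_1d$, $r=\kappa d$ and $M=\kappa d^2N$. Then there are $w_j\in\{\pm1\}^N$ and $W_j\in\{\pm1\}^{N\times r}$, for $1\le j\le M$, such that:*

*(i) $\|w_i-w_j+W_ix+W_jy\|\ge\sqrt N$ for all $i\ne j$ and all $x,y\in\mathbb R^r$.*

*(ii) For every $d\times N$ matrix $O$ with orthonormal rows, at least $M/2$ indices are good. Here $j$ is good if $\|Ow_j\|\le4\sqrt d$ and all $d$ singular values of $OW_j$ lie in $[\frac12\sqrt r,2\sqrt r]$.*

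*Proof.* Choose all signs independently and uniformly. The set of $d\times N$ matrices with orthonormal rows has a $\frac1{16}$-net $\mathcal F$ in the Frobenius norm with $|\mathcal F|\le(1+32\sqrt d)^{dN}\le e^{2d^2N}$. Consider three events.

1. For all $i\ne j$, the $2r+2$ singular values of $[w_i,w_j,W_i,W_j]$ are at least $\frac34\sqrt N$.
2. $\|[w_1,\dots,w_M]\|\le\frac54\sqrt M$ and $\|[W_1,\dots,W_M]\|\le\frac54\sqrt{Mr}$.
3. For every $O'\in\mathcal F$, at most $M/4$ of the matrices $O'W_j$ have a singular value outside $[\frac34\sqrt r,\frac54\sqrt r]$.

Apply Lemma 3 with $O$ an identity matrix, transposing in the first event. For large $C_1$, the first two events fail with probability at most $M^2e^{-N/\kappa}$ and $2e^{-N}$ respectively.

In the third event, for fixed $O'$, the indices are exceptional independently, each with probability at most $e^{-d}<1/20$. By Hoeffding's inequality the event fails with probability at most $e^{2d^2N-0.08M}\le e^{-N}$. Since $M\le\kappa N^3$, some choice of signs satisfies all three events when $C_1$ is large.

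The first event gives (i), because $\frac34\sqrt2>1$. For (ii), choose $O'\in\mathcal F$ with $\|O-O'\|_F\le\frac1{16}$. By the second event,
$$\sum_j\|Ow_j\|^2\le\tfrac{25}{16}dM,\qquad\sum_j\|(O-O')W_j\|_F^2\le\tfrac1{256}\cdot\tfrac{25}{16}Mr.$$
So fewer than $M/10$ indices have $\|Ow_j\|>4\sqrt d$, and fewer than $M/10$ have $\|(O-O')W_j\|>\frac14\sqrt r$. Discard these, together with the exceptional indices of the third event. More than $M/2$ indices remain, and all of them are good. ∎

The next lemma says that a good block can shrink any error by a factor $T$, using only $O(T)^d$ points. Put $\lambda=2\sqrt\kappa$, an integer that is at least $32$. For an integer $T\ge1$, let $\mathcal Z_T$ be the set of $z\in\mathbb Z^r$ with at most $d$ nonzero entries and $\|z\|_1\le2\lambda Td$. This set is solid and symmetric, and for an absolute constant $C_2\ge1$,
$$|\mathcal Z_T|\le\binom rd2^d\binom{2\lambda Td+d}d\le(C_2T)^d.$$

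**Lemma 6.** *Let $A$ be a $d\times r$ matrix whose $d$ singular values lie in $[\frac12\sqrt r,2\sqrt r]$. If $\|y\|\le\lambda Td$, then $\|y-Az\|\le\lambda d$ for some $z\in\mathcal Z_T$.*

*Proof.* The shortest solution of $Ax=y$ has $\|x\|\le2\|y\|/\sqrt r$, and hence $\|x\|_1\le2\|y\|$. Now take a basic optimal solution $x$ of the linear program $\min\{\|x\|_1:Ax=y\}$. It obeys the same $\ell_1$ bound and has at most $d$ nonzero entries. Rounding its entries towards zero gives $z\in\mathcal Z_T$ with $\|A(x-z)\|\le2\sqrt r\sqrt d=\lambda d$. ∎

*Proof of Theorem 3(b).* Let $N=\lfloor\frac13\ln n\rfloor$, take $r$ and $M$ as in Lemma 5, and set
$$T=\Big\lfloor\frac1{C_2}\Big(\frac n{24M}\Big)^{1/d}\Big\rfloor,\qquad K=\big\lfloor T^2\sqrt d\,M^{1/d}\big\rfloor.$$
We have $n\ge e^{3/c_0}$, $n^{1/d}\ge e^{1/c_0}$ and $M=O(\ln^3n)$. So for small $c_0$, the number $n$ is large, $N\ge C_1d$, $T\ge1$ and $1\le K\le n$.

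Take $w_j,W_j$ from Lemma 5. Consider $\mathcal B_N$ together with the coarse and fine clusters
$$Kw_j+TW_j\mathcal Z_T,\qquad Kw_j+W_j\mathcal Z_T\qquad(1\le j\le M).$$
We have $|\mathcal B_N|\le n^{3/4}$, and the clusters contain at most $2M(C_2T)^d\le n/12$ points. By Lemma 4(i), adjoining the vectors $Kw_j$ and the columns of $W_j$ and $TW_j$ costs $(\ln n)^{O(1)}$ points. By Lemma 4(ii), everything then lies in a constructible set $Q$ with $|Q|\le n/6$.

Let $G$ be a linear $(2,D)$-embedding of $Q$. Choose a $d\times N$ matrix $O$ with orthonormal rows whose row space contains that of $G$. Then $G=GO^\top O$, so Lemma 4(iii) gives
$$\|Gv\|\le3D\|Ov\|\qquad\text{for all }v\in\mathbb R^N.\tag{10}$$

The vectors $Ow_j$ with $j$ good lie in a ball of radius $4\sqrt d$ in $\mathbb R^d$. Comparing volumes, we find good indices $i\ne j$ with
$$\|O(w_i-w_j)\|\le16\sqrt d\,(M/2)^{-1/d}\le\lambda\sqrt d\,M^{-1/d}.$$
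Thus $y=KO(w_i-w_j)$ has $\|y\|\le\lambda T^2d$. Lemma 6, applied to $y/T$, gives $z\in\mathcal Z_T$ with $\|y-TOW_iz\|\le\lambda Td$. A second application gives $z'\in\mathcal Z_T$ with
$$\|y-TOW_iz-OW_jz'\|\le\lambda d.$$

The points $x=Kw_i-TW_iz$ and $x'=Kw_j+W_jz'$ belong to $Q$, and $\|O(x-x')\|\le\lambda d$. By Lemma 5(i) and (10),
$$K\sqrt N\le\|x-x'\|\le\|G(x-x')\|\le3\lambda dD.$$
Substituting the values of $K$ and $T$ yields
$$D=\Omega\big(\sqrt{N/d}\;T^2M^{1/d}\big)=\Omega\big(\sqrt{N/d}\,(n^2/M)^{1/d}\big).$$
Finally, $M=\kappa d^3\cdot(N/d)$, the factor $(\kappa d^3)^{1/d}$ is bounded, and $N/d=\Theta(\Lambda)$. Hence $D=\Omega(\Delta)$, with an absolute constant. ∎

## 4. Proof of Main Theorem

We keep $a$, $b$ and $U$ from Section 3. Inequality (9) already bounds the expansion of all volumes. For the contraction we cannot apply Lemma 1 directly, because a minimizer is not Gaussian. The next lemma shows that passing to a minimizer cannot concentrate probability too much. Its proof adapts the contact point argument behind the Alexandrov–Bakelman–Pucci estimate; see [CC95, Chapter 3].

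**Lemma 7.** *Let $V$ be an $N\times s$ matrix with orthonormal columns, let $q=ds$, and let $A\subset\mathbb R^{d\times s}$ be compact. For Gaussian $G_0$,*
$$\mathbb P\big(GV\in A\text{ for some minimizer $G$ for }G_0\big)\le(13q)^q(2\pi)^{-q/2}\operatorname{Leb}(A).$$

*Proof.* Minimizers stay within a bounded distance of $G_0$, and limits of minimizers are minimizers. So the event is closed, and hence measurable.

Complete $V$ to an orthogonal matrix $[V,V']$, and use the coordinates $X=GV$, $Y=GV'$. The coordinates $X_0,Y_0$ of $G_0$ are independent Gaussian matrices. Fix $Y_0$ and define the bounded continuous function
$$u(X)=\min_Y\big\{U(X,Y)+\tfrac12\|Y-Y_0\|_F^2\big\}.$$
Let $H$ be a $d\times s$ Gaussian matrix. For each $v$, the vector $HV^\top v$ is rotation invariant, so (5) gives $\mathbb E\,U(X+\tau H,Y)\le U(X,Y)$. Taking the $Y$ that is optimal for $X$, we obtain
$$\mathbb E\,u(X+\tau H)\le u(X)\qquad(\tau>0).\tag{11}$$

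Call $(X,X_0)$ a *contact pair* if $X$ minimizes $u(\cdot)+\frac12\|\cdot-X_0\|_F^2$. Every minimizer $G$ for $G_0$ gives the contact pair $(GV,X_0)$. We claim that any two contact pairs satisfy
$$\|X_0'-X_0\|_F\le13q\,\|X'-X\|_F.\tag{12}$$

Put $Z=X_0'-X_0$ and $\rho=\|X'-X\|_F$. The paraboloid
$$\ell(\xi)=u(X)+\tfrac12\|X-X_0\|_F^2-\tfrac12\|\xi-X_0\|_F^2$$
lies below $u$ and touches it at $X$. Define $\ell'$ in the same way from $(X',X_0')$. Then $h=\ell'-\ell$ is affine with gradient $Z$, and $h(X')=u(X')-\ell(X')\ge0$. Therefore $h(X+\tau H)\ge\tau\langle Z,H\rangle-\rho\|Z\|_F$.

Since $u\ge\max\{\ell,\ell'\}=\ell+h_+$, inequality (11) gives
$$u(X)\ge\mathbb E\,\ell(X+\tau H)+\mathbb E\,h_+(X+\tau H)\ge u(X)-\frac{q\tau^2}2+\|Z\|_F\Big(\frac\tau{\sqrt{2\pi}}-\rho\Big).$$
If $\rho>0$, take $\tau=2\sqrt{2\pi}\,\rho$ to get $\|Z\|_F\le4\pi q\rho$. If $\rho=0$, divide by $\tau$ and let $\tau\to0$ to get $Z=0$. This proves (12).

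By (12), the values of $X_0$ for which the event occurs lie in the image of a subset of $A$ under a $13q$-Lipschitz map. They form a set of measure at most $(13q)^q\operatorname{Leb}(A)$. The density of $X_0$ is at most $(2\pi)^{-q/2}$, and integrating over $Y_0$ finishes the proof. ∎

*Proof of Theorem 1(a).* For $k=\lceil d/2\rceil$, Lemma 2 and (3) give distortion at most $85\Lambda^{1/d}\Delta$. The factor $\Lambda^{1/d}$ is bounded if $d>\ln\ln n$ or if $n$ is bounded. We may therefore assume that $d\le\ln\ln n$ and that $n$ exceeds a large absolute constant.

Let $G_0$ be Gaussian. Fix an $s$-simplex $S$ with $2\le s<d/2$. Put $m=d-s+1$, $q=ds$, and
$$A=\{X\in\mathbb R^{d\times s}:\|X\|_F\le b\sqrt s,\ J(X)\le a^s\}.$$
For a $d\times s$ Gaussian matrix $H$, the density of $bH$ on $A$ is at least $(2\pi b^2)^{-q/2}e^{-s/2}$. Since $a/b\le n^{-2/d}/10$, Lemma 1 gives
$$(2\pi)^{-q/2}\operatorname{Leb}(A)\le b^qe^{s/2}\,\mathbb P\big(J(H)^{1/s}\le a/b\big)\le b^qe^{q/2}n^{-2sm/d}.$$
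By (3),
$$\frac{2sm}d=s+1+\frac{(s-1)(d-2s)}d\ge s+1+\frac1d.$$
Lemma 7 now shows that some minimizer has $GV_S\in A$ with probability at most $(22qb)^qn^{-(s+1)-1/d}$.

Summed over all simplices with $2\le s<d/2$, these probabilities total at most
$$(22d^2b)^{d^2}n^{-1/d}\le\exp\Big(O\big((\ln\ln n)^3\big)-\frac{\ln n}{\ln\ln n}\Big)<\frac14.$$
On the other hand, (9) holds for all minimizers with probability more than $1/2$. So there is a minimizer $G$ that satisfies (9) and has $J(GV_S)>a^s$ whenever $2\le s<d/2$. Inequality (8) covers $s=1$. Together with (1), this verifies (2) for $k=\lceil d/2\rceil$, with $b/a=10\Delta$. ∎

For the lower bound we must pass from linear mappings to arbitrary ones. Encoding addition by parallelograms is a classical device, going back to von Staudt. What makes it available here is that a single distant point forces an embedding to keep all segments of one direction parallel.

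**Lemma 8.** *Let $k\ge3$ and $N\ge2$. Suppose that a constructible set $Q\subset\mathbb Z^N$ has no linear $(k,D)$-embedding into $\mathbb R^d$. Then some subset of $\mathbb R^N$ with at most $6|Q|$ points has no $(k,D)$-embedding into $\mathbb R^d$ at all.*

*Proof.* Each step in the construction of $Q$ involves a triple $p,p',p+p'\in Q$ with $p\ne0$. For each such triple choose $z\in\mathbb R^N$ so that neither $z$ nor $z-p'$ is a multiple of $p$. Add the points $z$ and $z+p$ to $Q$, and record the unit vectors along $p$, $z$ and $z-p'$. Let $Q'$ be the enlarged set and $\mathcal U$ the set of recorded vectors. For each positive integer $R$, the set
$$\mathcal P_R=Q'\cup\{Ru:u\in\mathcal U\}$$
has at most $6|Q|$ points.

Suppose that every $\mathcal P_R$ has a $(k,D)$-embedding $f_R$, translated so that $f_R(0)=0$. Along a subsequence, $f_R$ converges on $Q'$ to a $(k,D)$-embedding $f$, and for each $u\in\mathcal U$ the vector $f_R(Ru)/R$ converges to some $u^*$ with $1\le\|u^*\|\le D$.

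Let $x,y\in Q'$ be distinct, with $y-x$ parallel to some $u\in\mathcal U$. The area of the triangle $x,y,Ru$ does not depend on $R$. Hence
$$\big\|(f_R(y)-f_R(x))\wedge(f_R(Ru)-f_R(x))\big\|$$
stays bounded. Dividing by $R$ and passing to the limit gives
$$f(y)-f(x)\in\mathbb Ru^*.\tag{13}$$

Next let $x,x+v_1,x+v_2,x+v_1+v_2$ be a nondegenerate parallelogram in $Q'$ whose sides are parallel to $u_1,u_2\in\mathcal U$. The image of the triangle $x,x+v_1,x+v_2$ has positive area. By (13), $u_1^*$ and $u_2^*$ are therefore linearly independent. Again by (13), the vector
$$f(x+v_1+v_2)-f(x+v_1)-f(x+v_2)+f(x)$$
is a multiple of both $u_1^*$ and $u_2^*$, so it is zero.

Apply this to $(x,v_1,v_2)=(0,p,z)$ and to $(x,v_1,v_2)=(p',p,z-p')$. We get
$$f(p)=f(z+p)-f(z)=f(p+p')-f(p').$$
By induction along the construction, $f$ agrees on $Q$ with the linear map that sends each $e_i$ to $f(e_i)$. This contradicts the hypothesis. ∎

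*Proof of Theorem 1(b).* If $d>c_0\ln n$, then $\Delta$ is bounded by an absolute constant, and it suffices to choose $c$ with $c\Delta<1$. Otherwise apply Lemma 8 with $k=3$ to the set of Theorem 3(b), and add arbitrary points until there are $n$. ∎

**Remark.** The lower bound also holds for sets in general position. Indeed, by compactness, a set of $n$ distinct points has a $(k,D)$-embedding if it is a limit of sets that have one. So every sufficiently small perturbation of our example is again an example.

## 5. Larger Subsets

*Proof of Theorem 2.* Put $s=k-1\ge d/2$ and $m=d-s+1$. By (3), $\gamma=\frac{s+1}{sm}\ge\frac2d$, so the upper bound follows from Lemma 2.

For the lower bound we may assume that $n$ is large in terms of $d$. We give each of the $s+1$ vertices of a simplex its own scale, just as the two endpoints of a segment had their own scales in Section 3.

Let $L=1$ if $\gamma\ge1/2$, and $L=\lfloor\ln n/(3d+3)\rfloor$ otherwise. Set $N=L(d+1)$ and $T=\lfloor\varepsilon(n/L)^{1/m}\rfloor$, where $\varepsilon>0$ is small in terms of $d$. In $\mathbb Z^s$ take the affinely independent points
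$$p_0=0,\qquad p_1=e_1-2(e_2+\dots+e_s),\qquad p_i=e_i\quad(2\le i\le s).$$
In $\mathbb R^{d+1}=\mathbb R^s\times\mathbb R^m$ define the clusters
$$X_i=\{(T^{s+1}p_i,\,T^iz):z\in\mathbb Z^m,\ \|z\|_\infty\le3sT\}\qquad(0\le i\le s).$$

Split $\mathbb R^N$ into $L$ coordinate blocks of dimension $d+1$. In each block, place a copy of these clusters for every cyclic shift of its coordinates. This uses at most $L(d+1)(s+1)(6sT+1)^m\le n/12$ points. Since $|\mathcal B_N|\le n^{3/4}$, Lemma 4 gives a constructible set $Q$ with $|Q|\le n/6$ that contains $\mathcal B_N$ and all the clusters.

Let $G$ be a linear $(k,D)$-embedding of $Q$. By Lemma 4(iii), $\|G\|_F^2\le9dD^2$. So on some block $E$, the operator norm $\sigma$ of $G$ satisfies
$$\sigma\le3D\sqrt{d/L}.\tag{14}$$
As $\dim E=d+1$, there is a nonzero $u\in E$ with $Gu=0$. After scaling and a cyclic shift, we may write $u=(u',u'')\in\mathbb R^s\times\mathbb R^m$ with $u_1=1=\|u\|_\infty$.

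Put $t_1=1$, $t_i=u_i+2$ for $2\le i\le s$, and $t_0=-(t_1+\dots+t_s)$. Then
$$\sum_it_i=0,\qquad\sum_it_ip_i=u',\qquad1\le|t_i|\le3s.$$
Start with $\rho_{s+1}=T^{s+1}u''$. For $i=s,\dots,0$, let $z_i$ be $\rho_{i+1}/(t_iT^i)$ rounded towards zero in each coordinate, and put $\rho_i=\rho_{i+1}-t_iT^iz_i$. By induction, $\|\rho_i\|_\infty\le3sT^i$ and $\|z_i\|_\infty\le3sT$. Hence the points $x_i=(T^{s+1}p_i,T^iz_i)$ lie in $X_i$, and they form an $s$-simplex $S\subset Q\cap E$.

The vector
$$v=\sum_it_ix_i=T^{s+1}u-(0,\rho_0)$$
lies in the span of $S-S$. It satisfies $\|v\|\ge T^{s+1}$ and $\|Gv\|\le3s\sqrt m\,\sigma$. Take $v/\|v\|$ as the first column of $V_S$. Hadamard's inequality gives
$$1\le J(GV_S)\le3s\sqrt m\,\sigma^sT^{-(s+1)}.$$
With (14), this yields
$$D=\Omega_d\big(\sqrt L\,T^{(s+1)/s}\big)=\Omega_d\big(n^\gamma L^{1/2-\gamma}\big).$$
Lemma 8 transfers this bound to arbitrary embeddings of a set of at most $n$ points, which we enlarge to exactly $n$. ∎

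The exact power of $\ln n$ in the range of Theorem 2 is left open.
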